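# Which extensive forms guarantee convergence of best-response dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all finite extensive forms with perfect recall and without chance moves in which, for almost all payoffs, every continuous-time best-response dynamic converges to the set of Nash equilibria. The number of players is arbitrary. Up to interchange and coalescing of moves, these are the trees whose only imperfect information consists of simultaneous $n\times2$ moves between two players who have not moved before, where the player with $n$ actions may also have outside options. Equivalently, they are the forms that contain none of six small patterns, one of which is Selten's horse. In every other such form, there is an open set of payoffs for which some interior trajectory stays away from equilibrium forever.

JEL classification: C72, C73, D83.

Keywords: Best-response dynamics, fictitious play, games in extensive form, imperfect information, convergence to Nash equilibrium, information structure.

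## 1 Introduction

Myopic learning leads to Nash equilibrium in some games and not in others. Most positive results restrict the payoffs, as in zero-sum games (Robinson, 1951) and games of identical interests (Monderer and Shapley, 1996). Often, however, one knows the rules of an interaction much better than the preferences of its participants. It is then natural to ask which rules guarantee convergence by themselves.

Two classes of such rules are known. Xu (2013, 2016) proves that every continuous-time best-response dynamic converges to a Nash equilibrium component in generic games of perfect information; Cressman (2003) treats discrete-time fictitious play in these games. Berger (2005) proves convergence in nondegenerate $2\times n$ games; see Liang, Mohammadi and Zhang (2026) for another proof and nonlinear extensions. On the negative side, Shapley (1964) and Jordan (1993) give cycles in simultaneous-move games of sizes $3\times3$ and $2\times2\times2$. These results leave undecided many familiar forms, such as Selten's (1975) horse and $2\times2$ games preceded by entry decisions or by money burning.

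We give the complete answer for finite forms with perfect recall and without chance moves. Call a form *convergent* if, for almost all payoffs, every best-response dynamic converges to the set of Nash equilibria. In a *duel*, a leader chooses among any number of actions while a follower simultaneously chooses between two. Some of the leader's actions may be outside options, after which the follower's choice is not made.

**Main Result 1:** *A finite extensive form with perfect recall and without chance moves is convergent if and only if it can be rewritten, by interchanging and coalescing moves, as a tree of observed single moves and duels in which each duel is the first move of both its players.*

Thus perfect information and $2\times n$ games are the only building blocks, and the theorem says exactly how they may be combined. The boundary is delicate. Suppose player 1 may either stay out or play a $2\times2$ game with player 2. This form is convergent. It ceases to be so if player 2 may also stay out. It remains convergent if a third player can call off the game before player 1 decides whether to enter, but not if she can do so afterwards.

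**Main Result 2:** *Such a form is convergent if and only if it contains none of six patterns, each with at most three players and eight plays. If it contains one, then for an open set of payoffs some interior best-response dynamic stays bounded away from the Nash equilibria.*

For five of the patterns we obtain non-convergence from an open set of initial states. For the sixth, our cycle is a saddle. On the positive side, we also prove convergence of discrete-time fictitious play, and we show that approximate best-response dynamics are close to equilibrium most of the time.

The classification has a static precursor. Within the same class of forms, a pure equilibrium exists for all payoffs exactly when information is perfect (Dalkey, 1953; Okada, 1987). The dynamic boundary lies further out, because learning can also find mixed equilibria.

The proof has three parts. For convergence, we adapt Xu's idea of following the moves that are used perpetually, and combine it with an energy function for duels. The passage from this function to limit sets follows Benaïm, Hofbauer and Sorin (2005). Next, we show that a form containing none of the six patterns has the stated structure. Finally, we construct persistent oscillations in each pattern. Three constructions adapt Jordan's feedback loop. Two others use linear return maps, a technique developed by Shapley (1964), Krishna and Sjöström (1998), and Biggar and Papadimitriou (2026).

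## 2 The Model

An *extensive form* $\Gamma$ is a finite game tree with players and information sets, but without payoffs. **All forms in this paper have perfect recall and no chance moves.** We erase trivial moves, so every information set has at least two actions. Actions at different information sets are regarded as distinct, and a play is identified with the set of its actions. Payoffs $u$ assign a real number $u^i(z)$ to every player $i$ and play $z$. "Almost all" refers to Lebesgue measure on these vectors.

By perfect recall, all nodes of an information set $h$ are preceded by the same actions of its owner. She *plays toward* $h$ if she takes these actions. Whether $h$ is met depends on her strategy only through whether she plays toward it.

Following Xu (2013), a *quasi-strategy* specifies an action at each of a player's information sets toward which it plays. We usually just say strategy. Let $B^i$ be the set of strategies of player $i$, and let $X=\prod_i\Delta(B^i)$ be the set of *states*. The *outcome* of a state is the induced distribution of plays. The set of Nash equilibria is $NE$.

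A *best-response dynamic* is a Lipschitz path $(x_t)_{t\ge0}$ in $X$ such that, for every $i$ and almost every $t$,

$$\dot x^i_t=\sigma^i_t-x^i_t, \tag{2.1}$$

where $\sigma_t^i$ is a mixed best reply to $x_t$. Such a path exists from every state (Aubin and Cellina, 1984), but need not be unique. It is *interior* if $x_0$, and hence every $x_t$, is completely mixed.

In a *delayed* dynamic, $\sigma_t^i$ is instead a best reply to $x_{t-\ell(t)}$, where $0\le\ell(t)\to0$. This includes the case of no delay. It also includes discrete-time fictitious play, with round $k$ occupying the interval $[\log k,\log(k+1))$.

A *limit path* of $(x_t)$ is a locally uniform limit on $\mathbb R$ of shifts $x_{t_k+\cdot}$ with $t_k\to\infty$. Every sequence $t_k\to\infty$ has a subsequence that yields one. We often use the fact that (2.1) passes to locally uniform limits when payoffs converge and delays vanish. Indeed, a strategy that is strictly suboptimal on a compact interval in the limit is eventually so along the sequence, and its weight then decays at rate one.

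We use two classical ways of rewriting a tree (Thompson, 1952).

1. *Coalescing.* If a node and one of its immediate successors are singleton information sets of the same player, merge them into one decision.
2. *Interchange.* Suppose every play through a node $n$ goes on to meet an information set $h$, and the owner of $h$ does not move from $n$ until $h$. Replace the subtree at $n$ by a node of $h$, followed after each action $a$ by a copy of that subtree in which $a$ is imposed and the nodes of $h$ are suppressed. We say that $h$ is *advanced* to $n$.

We say that $\Gamma$ *reduces* to $\Gamma'$ if $\Gamma'$ results from finitely many such operations. Both preserve perfect recall. Up to relabeling, they also preserve the plays, the strategies and the map from strategy profiles to plays. Hence they preserve the dynamics.

## 3 The Classification

A *duel* consists of a singleton information set $\{n\}$ of one player, the *leader*, and an information set $h$ of another, the *follower*. The set $h$ has exactly two actions and consists of two or more immediate successors of $n$.

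The actions at $n$ are *rows*, and those at $h$ are the *columns* $0$ and $1$. A row is *inside* if it leads to $h$, and *outside* otherwise. A *cell* is a node reached by an outside row, or by an inside row and a column. We use the same word for the subtree at that node.

**Definition.** A form is *tame* if

1. every non-singleton information set is the follower's set of a duel;
2. different duels have different nodes $n$;
3. neither player of a duel moves on the path preceding its node $n$.

Both players may move again after a duel, and one play may contain many duels between different pairs of players.

The six *patterns* are the following forms. In the first three, each player $i\in\{1,2,3\}$ has one information set, at which she chooses $a_i\in\{0,1\}$.

| Pattern | Rules |
|---|---|
| Horse | Player 2 moves. Player 1 moves if $a_2=0$. Player 3 moves unless $a_2=0$ and $a_1=1$. |
| Veto | Players 1 and 2 both move. Player 3 moves if $a_1=0$. |
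| Diagonal | Players 1 and 2 both move. Player 3 moves if $a_1=a_2$. |
| Gate | Player 1 may end the game, and then player 2 may. If neither does, players 1 and 3 play a simultaneous $2\times2$ game. |
| Fork | Player 1 publicly selects one of two simultaneous $2\times2$ games and plays it. Her opponents in the two games may be the same player or different players. |
| Double exit | Player 1 may end the game, and then player 2 may. If neither does, they play a simultaneous $2\times2$ game. |

Suppose we retain a nonempty set of actions at every information set of $\Gamma$. A strategy or a play is *retained* if it uses only retained actions. We say that $\Gamma$ *contains* a pattern $P$ if this can be done so that:

- the players of $P$ are identified with distinct players of $\Gamma$, and their strategies in $P$ with their retained strategies;
- every other player has just one retained strategy;
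- retained profiles giving the same play in $\Gamma$ give the same play in $P$.

If $\Gamma$ reduces to a form containing $P$, then $\Gamma$ contains $P$. Interchange does not change the actions, and any nonempty set of actions at a coalesced node can be retained in two steps.

**Theorem 3.1.** *For a finite extensive form $\Gamma$ with perfect recall and without chance moves, the following are equivalent.*

*(a) For almost all payoffs, every best-response dynamic converges to $NE$.*

*(b) $\Gamma$ reduces to a tame form.*

*(c) $\Gamma$ contains none of the six patterns.*

Theorem 4.1 gives (b)$\Rightarrow$(a), and Theorem 5.1 gives (a)$\Rightarrow$(c). The combinatorial implication (c)$\Rightarrow$(b) is proved in Appendix A.1.

## 4 Convergence in Tame Forms

**Theorem 4.1.** *In a tame form, for almost all payoffs, every delayed best-response dynamic has a convergent outcome and converges to a connected component of $NE$.*

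We work backward through the tree. A player who has already moved may stop revising her behavior at a later node, because her best reply no longer leads there. At a single move, such pauses only slow down learning. At a simultaneous move, they can sustain oscillation. Tameness ensures that the players of a duel never pause.

### 4.1 Notation and preliminary results

Attach payoffs to the cells of a duel. Let $p$ be the distribution of rows and $q$ the probability of column 1. The leader's payoff from row $r$ is an affine function $a_r(q)$, which is constant for an outside row. Let $d_r$ be the follower's gain from column 1 over column 0 against an inside row $r$, and put $d_r=0$ for an outside row.

This *duel game* is *generic* if

- no two rows tie at $q=0$ or at $q=1$, and no three tie at any $q\in[0,1]$;
- $d_r\ne0$ for every inside row.

A *candidate* is a distribution of cells of one of two kinds. The first is a point mass. The second arises from two inside rows whose payoffs tie at exactly one $q\in(0,1)$ and whose numbers $d_r$ have opposite signs. It is induced by this $q$ and by the mixture of the two rows with $\sum_r p_rd_r=0$. There are finitely many candidates.

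**Lemma 4.2.** *Suppose every limit path of a Lipschitz path $(p_t,q_t)$ solves (2.1) for a generic duel game. Then the distribution of cells converges to a candidate.*

*Proof.* Let $K$ be the finite set consisting of $0$, $1$ and the values of $q$ at which two rows are optimal. Let $\Phi$ be a continuous piecewise linear function with $\Phi'(q)=d_r$ wherever $r$ is the unique best row. Put

$$d=\sum_r p_rd_r,\qquad W=\max\{d,0\}-dq\ge0,\qquad E=W-\Phi(q).$$

Along a solution, write $\dot d=\bar d-d$ and $\dot q=c-q$. Here $\bar d$ is an average of $d_r$ over best rows, while $c=1$ if $d>0$ and $c=0$ if $d<0$. Thus $W=d\dot q$.

A Lipschitz function has derivative zero almost everywhere on each of its level sets. Hence, almost everywhere,

$$\frac{\mathrm d}{\mathrm dt}\Phi(q)=\bar d\dot q,\qquad \dot W=(c-q)\dot d-d\dot q=\bar d\dot q-2W.$$

Therefore

$$\dot E=-2W. \tag{4.1}$$

If $E$ is constant on an interval of a solution, its value lies in the finite set $-\Phi(K)$. Indeed, $W=0$ there. If $d\ne0$ at some time, then $q\in\{0,1\}$ at that time. Otherwise $\bar d=0$ almost everywhere. In that case, at some time either $q\in K$ or $q$ lies in an interval where an outside row is best. On such an interval $\Phi$ is constant, and its endpoints lie in $K$.

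We claim that $e(t)=E(p_t,q_t)$ converges along the given path. Otherwise choose $\lambda<\lambda'$ strictly between its lower and upper limits, with $\lambda\notin-\Phi(K)$. There are times $s_k<t_k$ tending to infinity with $e(s_k)=\lambda$, $e(t_k)=\lambda'$, and $e\ge\lambda$ in between. Take a limit path along $s_k$. By (4.1), $t_k-s_k\to\infty$, and $E$ equals $\lambda$ on $[0,\infty)$ along this path. This contradicts the choice of $\lambda$.

Thus $W=0$ along every limit path. Consider one such path. We use the fact that if $\dot p=\sigma-p$ with constant $\sigma$ on $(-\infty,t_0]$, then boundedness forces $p=\sigma$ there.

Suppose $d(t_0)>0$. Then $q(t_0)=1$, and (2.1) forces $q=1$ at all earlier times. So $p(t_0)$ is the unique best row $r$ at $q=1$, and $d(t_0)=d_r$. As $d$ is continuous and can take only this one positive value, it is always positive. The distribution of cells is then a point mass. The case $d(t_0)<0$ is symmetric.

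Suppose instead that $d\equiv0$, so that $\bar d=0$ almost everywhere. By genericity, at almost every time one of the following holds:

- $q$ lies in the closed interval on which the best outside row is optimal, and the leader moves toward that row;
- $q$ is one of finitely many points outside this interval, and the leader moves toward the mixture of a candidate of the second kind.

By continuity, $q$ stays in the interval or at one of these points. The leader's direction is therefore constant, and the distribution of cells is a candidate.

All accumulation points of the original distribution of cells thus lie in a finite set. Since it varies continuously, it converges. □

We now specify the payoffs covered by Theorem 4.1. In a tame form, every node outside the followers' information sets is the root of a subgame. Such a node is terminal, a duel node, or an *ordinary* decision node.

Define a finite set $R_n$ of outcomes of the subgame at $n$ recursively. At a terminal node it contains the only outcome. At an ordinary node it is the union of the sets of the immediate successors. At a duel node, choose $\rho_v\in R_v$ for every cell $v$. The expected payoffs define a duel game. Put in $R_n$ the mixtures of the $\rho_v$ given by its candidates, for all such choices.

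Call the payoffs *generic* if all these duel games are generic and, at each ordinary node, the mover is never indifferent between outcomes in the sets of two different successors.

Almost all payoffs are generic. Adding a constant to a player's payoffs throughout a successor or cell $v$ of $n$ leaves $R_v$ unchanged and shifts her values for $v$ by that constant. The conditions at $n$ fail only when these constants lie in a finite union of proper algebraic sets. The claim follows from Fubini's theorem.

### 4.2 Proof of Theorem 4.1

Fix generic payoffs and a delayed dynamic. For each strategy $b$ of player $i$, the quantity $e^tx^i_t(b)$ is nondecreasing. Call $b$ *persistent* if this quantity is unbounded. A persistent strategy is a best reply at arbitrarily late times, and the weight of any other strategy tends to zero.

A subgame root $n$ is *live* if every player has a persistent strategy consistent with $n$. The root of $\Gamma$ is live, and a live node has positive probability at all large times. For live $n$, let $\rho_n(t)$ be the outcome of $x_t$ conditional on $n$. If $b$ is a strategy of player $k$ consistent with $n$, let $\rho_n(b,t)$ be the corresponding conditional outcome of $(b,x_t^{-k})$.

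We prove two statements for every live $n$ by backward induction.

(i) $\rho_n(t)$ converges to some $\rho_n\in R_n$.

(ii) If player $k$ takes part in no duel of the subgame at $n$, then $\rho_n(b,t)\to\rho_n$ for each of her persistent strategies $b$ consistent with $n$.

Both are trivial at terminal nodes.

*Ordinary nodes.* Let $i$ move at $n$. By tameness she takes part in no later duel. The live successors of $n$ are exactly those chosen by her persistent strategies.

Suppose two successors $v,v'$ are live. By genericity we may assume $u^i(\rho_v)>u^i(\rho_{v'})$. Take persistent strategies $b,b'$ leading to them. By (ii), at all large times $b'$ is strictly improved by adopting the behavior of $b$ in the subgame at $n$. This contradicts the persistence of $b'$.

So exactly one successor is live. Its probability conditional on $n$ tends to one, since the weights of the strategies choosing other successors remain bounded after multiplication by $e^t$. Both statements follow.

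*Duel nodes.* Neither player has moved before, so each strategy of the leader selects a row and each strategy of the follower selects a column. Let $(p_t,q_t)$ be the resulting marginals. Call a row or column live if a persistent strategy selects it. A cell is live exactly when its row, and its column if it has one, are live. The conditional probabilities of the other cells tend to zero.

Form a duel game using the limits $\rho_v$ at live cells and arbitrary members of $R_v$ at other cells. The leader takes part in no duel in any cell. By (ii), her payoff conditional on $n$ from a persistent strategy selecting $r$ is $a_r(q_t)+o(1)$.

The follower takes part in no duel after an inside row. Her column and her behavior after inside rows can be changed without changing her behavior elsewhere. By (ii), the conditional gain from such a change, from a persistent strategy selecting 0 to one selecting 1, is $\sum_rp_t(r)d_r+o(1)$.

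Suppose that, on a compact interval of a limit path, a row is strictly worse than some live row. On the corresponding late intervals, no persistent strategy selecting it is a best reply. Other strategies have vanishing weight, so the row's weight decays at rate one along the limit path. The same holds for columns. Hence every limit path solves (2.1) in the duel game restricted to live rows and columns.

If only one column is live, every limit path is constant at that column and the unique best live row against it. If both are live, Lemma 4.2 applies; its proof allows any nonempty set of rows. In either case, the distribution of cells converges to a candidate, which proves (i). Replacing the strategy of a player outside the duel does not change the conditional probabilities of the cells, which gives (ii).

It remains to pass from outcomes to equilibria. By (i) at the root, every limit path $y$ of $x$ has a constant outcome $\rho$. It also solves (2.1), say with directions $\sigma_t$.

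For a play $z$, let $y_t^i[z]$ be the weight of player $i$'s strategies consistent with $z$. If $\rho(z)>0$, perfect recall gives

$$y^i_t[z]=\prod_{(h,a)}\frac{\rho(a\text{ is taken})}{\rho(h\text{ is met})},$$

where the product runs over her information sets and actions along $z$. This is constant in $t$, so $\sigma^i_t[z]=y^i_t[z]$ almost everywhere. Thus $(\sigma^i_t,y_t^{-i})$ has outcome $\rho$ as well. Since $\sigma^i_t$ is a best reply, so is $y^i_t$.

By continuity, $y_t\in NE$ for all $t$. The set of accumulation points of $x$ is therefore contained in $NE$. It is connected, so it lies in one component. □

## 5 Non-Convergence in All Other Forms

**Theorem 5.1.** *Suppose $\Gamma$ contains one of the six patterns. Then there is a nonempty open set of payoffs for each of which some interior best-response dynamic satisfies*

$$\inf_{t\ge0}\operatorname{dist}(x_t,NE)>0. \tag{5.1}$$

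*If the pattern is not the double exit, (5.1) holds for every best-response dynamic starting in some nonempty open set of states.*

We first describe the behavior of the patterns themselves. A *trap* in a game is a nonempty compact set $C$ of states with the following property: every best-response dynamic starting in $C$ leaves $C$ and afterwards, at some time $t\ge1/2$, lies in the interior of $C$ relative to the state space.

A dynamic starting in a trap leaves it and returns at arbitrarily late times. It therefore never meets a Nash equilibrium, since it could be stopped there forever.

A periodic orbit is *regular* if best replies are unique except at finitely many switches per period, and if at each switch just one player has a tie, between two strategies whose payoff difference crosses zero at nonzero speed. This speed does not depend on her own choice. Nearby solutions are therefore unique and follow the same sequence of pure profiles. By the implicit function theorem, the return map to a switching surface is smooth in the state and the payoffs. The eigenvalues of its derivative at the orbit are the *multipliers*.

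**Lemma 5.2.** *Each of the first five patterns has a trap for some payoffs. For some payoffs, the double exit has a regular, completely mixed periodic orbit with multipliers $25/16$, $1/16$ and $1/6400$.*

The lemma is proved in Appendix A.2.

*Proof of Theorem 5.1.* Give each retained play the payoffs from Lemma 5.2, with zero for players outside the pattern. At any other play, give $-M$ to each player who has used a non-retained action and zero to the rest. Choose $M$ to exceed every absolute payoff of the pattern by more than one. Call these payoffs $\bar u$, and consider $u$ within $1/4$ of $\bar u$ in every coordinate.

A non-retained strategy is never a best reply to a completely mixed state. Take an information set at which it first uses a non-retained action, and switch to retained actions there and afterwards. This raises the payoff whenever that information set is met and changes nothing otherwise.

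Interior best-response dynamics thus coincide with interior *constrained* dynamics, in which each player moves toward her best retained strategies. Let $X'$ be the face of $X$ spanned by retained strategies. Constrained dynamics satisfy

$$\operatorname{dist}(x_t,X')\le e^{-t}\operatorname{dist}(x_0,X'). \tag{5.2}$$

On $X'$, with payoffs $\bar u$, they are the best-response dynamics of the pattern.

Suppose first that the pattern has a trap $C\subseteq X'$. Let $\varphi_u(x)$ be the largest gain that any player can obtain by switching to a retained strategy. We claim that some $\delta>0$ has the following property. If $\|u-\bar u\|\le\delta$, every constrained dynamic starting within $\delta$ of $C$ is again within $\delta$ of $C$ at some time $t\ge1/2$, and has $\varphi_u\ge\delta$ until then.

Otherwise take counterexamples $x^k$ with $\delta_k\to0$. A subsequence converges to a dynamic $y$ of the pattern starting in $C$. At some $t\ge1/2$, $y_t$ is interior to $C$, and $\varphi_{\bar u}$ is positive along $y$ on $[0,t]$. For large $k$, the point of $X'$ nearest to $x_t^k$ therefore lies in $C$. By (5.2) it is within $\delta_k$ of $x^k_t$. The gain along $x^k$ also exceeds $\delta_k$ on $[0,t]$ for large $k$. This is a contradiction.

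Iterating the claim gives $\varphi_u\ge\delta$ forever. Hence (5.1) holds from every completely mixed state within $\delta$ of $C$.

Now consider the double exit. Its return map extends smoothly to nearby points of the switching surface in the affine hull of $X$, by following the same pure profiles and switching conditions. Let $w$ be the vector of weights of non-retained strategies. A return after time $T$ multiplies $w$ by $e^{-T}$. So all additional multipliers lie in $(0,1)$, and the fixed point is hyperbolic, with its only unstable direction tangent to $X'$.

For all $u$ near $\bar u$, the fixed point persists in $X'$ with these properties. Its local stable manifold is a hypersurface transverse to the unstable direction. The restriction of $w$ to this manifold is therefore a submersion. So the manifold contains points arbitrarily near the fixed point at which every coordinate of $w$ is positive. These points are completely mixed, and their trajectories stay close to the periodic orbit.

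At every point of that orbit, some player has a unique best retained strategy but uses all three. The orbit is thus disjoint from $NE$, and (5.1) follows. □

## 6 Approximate Best-Response Dynamics

Call a solution of (2.1) a *$\mu$-dynamic* if $\sigma_t^i$ is only required to earn within $\mu$ of the best payoff against $x_t$. Up to a constant factor in $\mu$, this includes both approximations discussed by Xu (2013): misperception of the state, and trembles in the response.

**Theorem 6.1.** *The conditions of Theorem 3.1 are also equivalent to the following. For almost all payoffs and every $\epsilon>0$, there are $\mu>0$ and $T_0$ such that every $\mu$-dynamic satisfies*

$$\frac1T\int_0^T\mathbf 1_{\{\operatorname{dist}(x_t,NE)<\epsilon\}}\,\mathrm dt\ge1-\epsilon\qquad\text{for all }T\ge T_0.$$

*Proof.* If $\Gamma$ contains a pattern, the property fails by Theorem 5.1. Conversely, fix payoffs for which all exact dynamics converge to $NE$. We use an invariant-measure argument, as in Faure and Roth (2013).

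Suppose the inequality fails for $\mu_k$-dynamics $x^k$ and horizons $T_k$, where $\mu_k\to0$ and $T_k\to\infty$. Let $\nu_k$ be the distribution of the shifted path $x^k_{t+\cdot}$ when $t$ is uniform on $[0,T_k]$. Paths with a common Lipschitz constant form a compact space, so a subsequence converges weakly to a shift-invariant measure $\nu$.

A strategy that loses at least $\eta$ has weight at most $\mu_k/\eta$ in the direction of $x^k$. Hence $\nu$ is supported on exact dynamics. It gives mass at least $\epsilon$ to the closed set $\{y:\operatorname{dist}(y_0,NE)\ge\epsilon\}$. By invariance, the same holds with $y_t$ in place of $y_0$, for every $t$. This is impossible by dominated convergence. □

For perfect-information games, this confirms the trembling-hand conjecture in Section 6 of Xu (2013), with the long-run frequency read as a lower limit.

## 7 Further Comments

1. Theorem 3.1 concerns convergence of every trajectory, as do the theorems of Xu and Berger. One could instead ask for convergence from almost every initial state. Theorems 4.1 and 5.1 decide that question too, except for forms that contain the double exit and none of the other five patterns. We leave those forms open.

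2. Theorem 4.1 includes discrete-time fictitious play with arbitrary tie-breaking. We have proved the converse only in continuous time.

3. Our payoffs vary independently across plays. Requiring different plays to share an outcome, as in a voting rule, gives a different classification problem. So does allowing chance moves.

## A Appendix

### A.1 Proof that (c) implies (b) in Theorem 3.1

Throughout this section, $\Gamma$ contains no pattern. A *profile* $s$ assigns an action to every information set. An information set is *elementary* if it has two actions and its owner has not moved before it.

Let $r,r'$ be distinct actions at a node $n$ of player $i$. An information set $h$ *links* them if, for some profile, the continuations from $n$ after $r$ and after $r'$ both meet $h$. By perfect recall, its owner $j$ differs from $i$.

Let $S$ be the set of profiles with this property. Information sets on the path to $n$ do not recur below $n$, so any profile can be made to lead to $n$ without affecting its membership in $S$. We use the following fact.

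> **(F)** If some information set meets two disjoint subtrees, then under some profile the continuations from both their roots meet a common information set.

To see this, take a node of least depth in the first subtree whose information set meets the second. No information set on the way to this node, within the first subtree, meets the second. The two required paths are therefore compatible.

When exhibiting a pattern below, we list only the information sets at which several actions are retained. Elsewhere we retain the action of the profile under discussion, or of any profile leading to the nodes in question.

**Lemma A.1.** *Let $h$ link $r$ and $r'$ at $n$, with $i$, $j$ and $S$ as above.*

1. *Membership in $S$ does not depend on the choices of players other than $i$ and $j$.*
2. *If $h$ is not elementary, then the information set of $n$ is elementary, and $S$ contains every profile in which $j$ plays toward $h$.*

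*Proof.* (1) Otherwise there is $s\in S$ that leaves $S$ when a third player changes her action from $a$ to $a'$ at one information set $g$. Say the continuation after $r$ then misses $h$. Under $s$, that continuation meets $g$ before $h$.

Retain $r,r'$, the actions $a,a'$, and two actions at $h$. Take the owner of $g$ as player 1, $i$ as player 2 and $j$ as player 3, with $a$ and $r$ labeled 0. If $h$ is still met after $r'$ under $a'$, we obtain the horse. If it is not, then $g$ also precedes $h$ after $r'$, and we obtain the veto.

(2) Suppose $h$ is not elementary and the conclusion fails. We retain three strategies for each of $i$ and $j$, starting from a suitable $s\in S$.

For $j$, retain two actions at $h$, giving strategies $L,R$. Obtain a third strategy $o$ by retaining a third action at $h$ or a second action at one of her earlier information sets. Let $g$ be the information set at which $o$ departs from $L$ and $R$.

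For $i$, the actions $r,r'$ give strategies $T,B$. If the information set of $n$ is not elementary, obtain a third strategy $O$ in the same way. Otherwise, by (1), some $s\in S$ leaves $S$ through a change at one information set of $i$ below $n$. Use this $s$ and retain the changed action too. By perfect recall, that information set follows just one of $r,r'$, so we again obtain exactly one further strategy $O$.

The profiles in $\{T,B\}\times\{L,R\}$ give four distinct plays. Neither $O$ nor $o$ is consistent with any of them. Moreover, $g$ is met under both $T$ and $B$.

If $g$ is also met under $O$, every retained play reveals whether $o$ was chosen. We obtain the double exit with $j$ moving first.

Otherwise $O$ gives the same play against $L$, $R$ and $o$. This play is consistent with $L$ and is not one of the four, so it is inconsistent with $T$ and $B$. We obtain the double exit with $i$ moving first. □

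We now prove that $\Gamma$ reduces to a tame form, by induction on the number of plays. A form with one play is tame. Otherwise replace $\Gamma$ by a reduction whose root has the largest possible number $m$ of actions. This choice has the following consequence.

> **(M)** In a reduction with $m$ actions at the root, no later information set of the root player is met whenever she plays toward it.

If there were one, take her first information set after the root on the way to it, possibly the set itself. Every play in the relevant branch meets this information set. We could advance it to the top of that branch and coalesce it with the root, increasing $m$.

Let $i$ move at the root, and call her actions there rows.

**Step 1: An information set $h$ linking two rows is elementary and is met by every play in both rows.**

Let $j$ own $h$, and suppose $h$ is not elementary. By Lemma A.1, $m=2$ and $h$ is met whenever $j$ plays toward it. Her first information set on the way to $h$ is then met by every play. Advance it to the root. By maximality it has two actions, so it is not $h$. Now $h$ contradicts (M).

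Thus $h$ is elementary, and membership in $S$ depends only on the choices of $i$. If $S$ is not the set of all profiles, a change at one later information set of $i$ alters membership, whatever the others do. That information set is met whenever $i$ plays toward it, contradicting (M).

**Step 2: At most one information set links rows.**

Suppose $h$ and $h'$ both do. If they link disjoint pairs of rows, retain these four rows and both actions at each of $h,h'$. By Step 1 we obtain the fork.

Otherwise the pairs share a row $r$. Every play in $r$ meets both elementary sets, so their owners differ. Retain the two rows linked by $h$ and both actions at each of $h,h'$. We obtain the horse, with the owner of $h'$ as player 1, $i$ as player 2, and the owner of $h$ as player 3.

**Step 3: The form splits into subgames.**

If no information set links rows, (F) shows that each row leads to a subgame. In this case we regard all rows as outside rows and these subgames as cells.

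Otherwise let $h$, owned by $j$, be the linking set. It is met by every play of some row, and so it links that row to every other row in which it occurs. By Step 1, it is met by every play in all these rows. Advance it to the top of each of them. The root and $h$ now form a duel.

Suppose some cell is not a subgame. By (F), under some profile an information set $g\neq h$ is met from two different cells. By Step 2, $g$ does not link rows. So the cells must be $(r,0)$ and $(r',1)$ for inside rows $r,r'$. The owner $k$ of $g$ is not $j$, by perfect recall. There are three cases.

- If $r\ne r'$, then also $k\ne i$. Retaining these rows, both columns and two actions at $g$ gives the diagonal.
- If $r=r'$ and $k\ne i$, retain $r$, another inside row, both columns and two actions at $g$. This gives the horse, with $k,i,j$ as players 1, 2, 3.
- If $r=r'$ and $k=i$, then $g$ is not elementary and links the two columns in row $r$. By Lemma A.1, it is met whenever $i$ plays toward it. This contradicts (M).

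Hence all cells are subgames.

**Step 4: The form reduces to a tame one.**

The cells contain no pattern and have fewer plays. By induction, reduce each to a tame form. It remains to exclude a duel $D$ within a cell in which one player $p$ has moved before that cell.

Let $p'$ be her opponent in $D$. By Lemma A.1(2), at least one of the two information sets of $D$ is elementary. It must be that of $p'$, so $p'$ has not moved before $D$.

If the cell lies in an inside row, then $p\in\{i,j\}$. Let $k$ be the other of these two players, so $k\ne p'$. Retain the cell's row, another inside row and both columns. At $D$, retain two inside rows and both columns. We obtain the gate, with $p,k,p'$ as players 1, 2, 3.

If the cell lies in an outside row, then $p=i$. Suppose $D$ is not at the top of the cell. Since the cell is tame, its first mover $k$ is neither $p$ nor $p'$. At the root and at the first node of the cell, retain the action toward $D$ and one other. At $D$, retain two inside rows and both columns. This again gives the gate.

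Finally, suppose $D$ is at the top of this cell. Then every play in the cell meets $i$'s information set in $D$. This is clear if she leads. If she follows, the leader's information set is elementary, so both of its rows are inside. Either case contradicts (M). □

### A.2 Proof of Lemma 5.2

We say that a probability $y$ *rises* if $\dot y=1-y$ and *falls* if $\dot y=-y$.

**Horse, veto and diagonal.** Let $\theta=10^{-5}$. In all three patterns put

$$u^2=(1-a_2)(\theta-a_1),\qquad u^3=a_3H(a_1,a_2),$$

with $u^1$ and $H$ as follows.

| Pattern | $u^1$ | $H(a_1,a_2)$ |
|---|---|---|
| Horse | $(1-a_1)(1-a_2)(a_3-\theta)$ | $a_2-\theta(1-a_1)(1-a_2)$ |
| Veto | $(1-a_1)(1-a_2)(a_3-\theta)$ | $(1-a_1)\big(a_2-\theta(1-a_2)\big)$ |
| Diagonal | $(1-a_1-a_2)(a_3-\theta)$ | $a_1a_2-\theta^2(1-a_1)(1-a_2)$ |

In each case the payoffs depend only on the play. Let $y_i$ be the probability of $a_i=1$. We show that

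$$C=\{y_1\le\theta/8,\ y_2\le\theta/8,\ y_3\ge2\theta\}$$

is a trap. Starting from $C$, both $y_1$ and $y_2$ remain below one. The following rules therefore hold in all three patterns:

- $y_1$ rises if $y_3<\theta$ and falls if $y_3>\theta$;
- $y_2$ rises if $y_1>\theta$ and falls if $y_1<\theta$;
- $y_3$ falls if $y_1\le2\theta$ and $y_2\le\theta/4$;
- $y_3$ rises if $y_2>\theta$ and $y_1y_2>\theta^2$.

Initially all three fall. Once $y_3$ passes below $\theta$, the state has left $C$ and $y_1$ rises, reaching $\theta$ at a time $t_1$. For the next $\theta/8$ units of time, $y_1\le2\theta$ and $y_2\le\theta/4$. So $y_3$ keeps falling, and $y_1$ rises above $1.1\theta$.

Let $t_2$ be the first time after $t_1$ at which $y_1$ returns to $\theta$. Then $t_2-t_1>\log1.1$, and $y_2$ rises on $(t_1,t_2)$. Within this interval, $y_2>\theta$ from time $t_1+2\theta$ on, so $y_3$ rises. From time $t_1+4\theta$ on, $y_3>\theta$, so $y_1$ falls. Hence $t_2$ is finite, with $y_2(t_2)>1/11$ and $y_3(t_2)>\theta$.

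After $t_2$, both $y_1$ and $y_2$ fall as long as $y_3>\theta$. For the first $\log20$ units of time, $y_1\ge\theta/20$ and $y_2>1/220$, so $y_3$ rises. At the end of this period, $y_3\ge19/20$ and $y_2\le1/20$. The inequality $y_3\ge19y_2$ persists while $y_2$ falls. Thus $y_3>2\theta$ until $y_2$ reaches $\theta/9$, and the state is then interior to $C$.

**Gate.** Player 1 has strategies $O$ (end the game), $T$ and $B$. Player 3 chooses $c\in\{0,1\}$. The payoff vectors are $(0,0,0)$ if player 1 ends the game and $(1/8,0,0)$ if player 2 does. Otherwise they are

$$\left(-\tfrac78,\ c-\tfrac12,\ c\right)\text{ after }T,\qquad \left(-\tfrac78+16\left(c-\tfrac12\right),\ c-\tfrac12,\ -c\right)\text{ after }B.$$

Let $y$ be the probability that player 2 continues, $q$ the probability of $c=1$, and $d=x^1(T)-x^1(B)$. The strategies $O,T,B$ earn

$$0,\qquad \tfrac18-y,\qquad \tfrac18-y+16y\left(q-\tfrac12\right).$$

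We show that $C=\{q\le2/5,\ y\ge1/4,\ d\le-1/20\}$ is a trap. Starting from $C$, the final subgame always has positive probability. So $y$ rises when $q>1/2$ and falls when $q<1/2$, while $q$ rises when $d>0$ and falls when $d<0$.

At first $O$ is played, until $y=1/8$ and hence $q\le1/5$. The state has now left $C$. Next $T$ is played. The variable $d$ passes through zero, after which $q$ rises from at most $1/5$ to $1/2$. At that moment $d\ge3/8$ and $y<1/8$.

Measure time $t$ from this moment, and put $r=1-e^{-t}$. While $d>0$, we have $q=(1+r)/2$ and $r\le y<1/8+r$. Thus $B$ earns $1/8-y+8yr$. This is positive, both when $y\le1/8$ and when $y>1/8$, so $B$ is the unique best reply. Hence $d$ returns to zero at some $r\ge3/11$, when $q>5/8$ and $y>1/4$.

Now $q$ falls. The strategy $B$ remains the unique best reply at least until $q=9/16$, when $d<-1/10$. Afterwards $T$ is not played as long as $y>1/8$, so $q$ keeps falling and $d/q<-8/45$.

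The probability $y$ rises until $q=1/2$, when $y>1-\frac34\cdot\frac45=\frac25$. It then falls in proportion to $q$. At $q=1/3$ we have $y>4/15$ and $d<-8/135$, so the state is interior to $C$. The first phase alone took time at least $\log2>1/2$.

**Linear return maps.** For the last two patterns, use time $\tau=e^t$ and cumulative weights $m=\tau x$. While a pure profile is played, the weights of its strategies grow at unit speed in $\tau$.

In both examples, the cumulative payoff differences form a vector $v=Lm$ that is linear in $m$. Starting on a switching surface, the durations of the phases in a round are linear in $v$. A round therefore acts as

$$m\mapsto m+Nv,\qquad v\mapsto Av,$$

for linear maps $N$ and $A$ with $LNv=Av-v$.

Suppose $Av=\lambda v$, where $\lambda>1$ is a simple eigenvalue and $v$ gives positive durations. Then $m=Nv/(\lambda-1)$ is nonnegative and has the same total weight for each player. It satisfies $Lm=v$, and a round multiplies it by $\lambda$. Its normalization is thus periodic.

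The map on cumulative weights is the identity on $\ker L$ and induces $A$ on payoff differences. Consequently, the multipliers are $1/\lambda$ and the other eigenvalues of $A$ divided by $\lambda$.

**Fork.** Call the two games $P$ and $Q$, with rows $P_1,P_2$ and $Q_1,Q_2$. In each, the opponent chooses $c\in\{0,1\}$. The payoffs of player 1 and this opponent are $(c,-c)$ in the first row and $(1-2c,\kappa c)$ in the second, where $\kappa$ is large. A player who does not take part receives zero.

Let $C_P$ be the cumulative weight of $c=1$ in $P$, and let $D_P=m(P_1)-\kappa m(P_2)$. The rows $P_1,P_2$ have cumulative payoffs $C_P$ and $\tau-2C_P$. The opponent chooses 1 when $D_P<0$ and 0 when $D_P>0$. The same notation applies to $Q$.

Start with

$$C_P=C_Q,\qquad D_Q=-\alpha,\qquad D_P=\beta,\qquad 3C_P-\tau=\gamma,$$

where $\alpha,\beta,\gamma>0$ and $\beta/\kappa<\alpha$. The following phases occur.

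| Row | Column in $P$ | Column in $Q$ | Duration | The phase ends when |
|---|---|---|---|---|
| $Q_1$ | 0 | 1 | $\alpha$ | $D_Q=0$ |
| $Q_1$ | 0 | 0 | $\gamma$ | $P_2$ ties with $Q_1$ |
| $P_2$ | 0 | 0 | $\beta/\kappa$ | $D_P=0$ |
| $P_2$ | 1 | 0 | $\beta/\kappa$ | $Q_1$ ties with $P_2$ |
| $Q_1$ | 1 | 0 | $\alpha-\beta/\kappa$ | $C_P=C_Q$ |

Between the endpoints $C_Q>C_P$, so $P_1$ is worse than $Q_1$ and $Q_2$ is worse than $P_2$. Each switch involves a single tie, crossed at nonzero speed. At the end, the initial situation recurs with $P$ and $Q$ exchanged and

$$(\alpha',\beta',\gamma')=(\beta,\ \alpha+\gamma-\beta/\kappa,\ \alpha-\beta/\kappa).$$

At $\kappa=\infty$, this map has characteristic polynomial $\xi^3-\xi-1$. Its real root $\xi>1$ has the positive eigenvector $(\xi,\xi^2,1)$, and the other roots have modulus below one. For large finite $\kappa$, there is still a simple eigenvalue above one with a nearby eigenvector, and the others still have modulus below one.

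A full round consists of two applications of this map. We obtain a regular periodic orbit whose multipliers all have modulus below one. It attracts all nearby solutions, so a small closed ball around one of its points is a trap.

**Double exit.** Player 1 has strategies $O,T,B$ and player 2 has $o,L,R$, where $O$ and $o$ end the game. The payoffs are

| | $L$ | $R$ | $o$ |
|---|---|---|---|
| $T$ | $2,-2$ | $-10,1$ | $13,0$ |
| $B$ | $-10,1$ | $2,-2$ | $13,0$ |
| $O$ | $0,0$ | $0,0$ | $0,0$ |

Exiting earns zero. The cumulative payoffs of the other strategies are

$$U_T=2m(L)-10m(R)+13m(o),\qquad U_B=2m(R)-10m(L)+13m(o),$$

$$V_R=m(T)-2m(B),\qquad V_L=m(B)-2m(T).$$

Start with $m(B)=\alpha$, $m(T)=2\alpha$, $U_T=10\beta$ and $U_B=-2(\beta+\gamma)$, where $\alpha,\beta,\gamma>0$. The following phases occur.

| Profile | Duration | The phase ends when |
|---|---|---|
| $(T,R)$ | $\beta$ | $U_T=0$ |
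| $(O,R)$ | $\gamma$ | $U_B=0$ |
| $(B,R)$ | $\beta/2$ | $V_R=0$ |
| $(B,o)$ | $3\alpha+3\beta/2$ | $V_L=0$ |

In the last phase $U_B-U_T$ is constant and positive, so $B$ remains the unique best reply. Again each switch involves a single tie, crossed at nonzero speed. The initial situation recurs with $T,B$ exchanged, $L,R$ exchanged, and

$$\alpha'=2\alpha+\beta,\qquad \beta'=\frac{78\alpha+41\beta}{20},\qquad \gamma'=5\gamma+3\beta-6\beta'.$$

This map has eigenvalues $4$, $5$ and $1/20$. The eigenvalue 4 has the positive eigenvector $(1,2,42)$. Two applications make a full round, so we obtain a regular periodic orbit with multipliers $25/16$, $1/6400$ and $1/16$. It passes through the completely mixed state

$$(T,B,O)=\tfrac1{17}(2,1,14),\qquad (L,R,o)=\tfrac1{17}(12,3,2).\qquad\square$$
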